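\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\renewcommand{\d}{\,\textup{d}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\Gap}{\mathsf{Gap}}
\newcommand{\Rem}{\mathsf{Rem}}

\newtheorem{condition}{Condition}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\title{Optimal Black-Box Rate Conditions for\\ Doubly-Valid Sensitivity Analysis with Bounded Outcomes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Confidence limits in doubly-valid sensitivity analysis rest on a product-rate condition for the errors of the fitted propensity score and outcome model. We determine how far this condition can be weakened when the fits are black boxes. We bound the counterfactual mean of a bounded outcome in a family of sensitivity models indexed by the law of a bounded worst-case odds ratio $M$. In the marginal sensitivity model, $M$ takes two values. Assume overlap, atomless covariates, and fitted outcome densities bounded above and below. To protect against errors $\varepsilon$ and $\delta$ in the two fits, an upper confidence limit must overshoot the sharp bound by order $\varepsilon\min\{\delta,\P(|M-M'|\le\varepsilon)\}$ when the fits are correct, where $M'$ is an independent copy of $M$. This order is attained. The product rate is therefore unimprovable in the marginal sensitivity model. In contrast, if $M$ has a bounded density with interval support, unmodified Wald limits are asymptotically valid for \emph{every} outcome learner once the propensity error is $o_P(n^{-1/4})$. Every power threshold between $n^{-1/2}$ and $n^{-1/4}$ occurs for some $M$. We also find the exact smallest valid bound when the treatment odds are known up to a given factor.
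\end{abstract}

\section{Introduction}

A sensitivity analysis reports how much of a causal conclusion survives a failure of unconfoundedness. The analysis itself relies on an estimated propensity score, and an error in that score acts like additional confounding. It is therefore important to know how accurate the estimate must be before the reported bounds can be trusted.

For the marginal sensitivity model (MSM) of \citet{tan2006}, \citet{dgk} introduced the doubly-valid/doubly-sharp (DVDS) estimators. Their Theorem 4 shows that Wald limits cover the sharp bounds even when the quantile regression is wrong, because that error only widens the bounds. The theorem keeps one requirement from the unconfounded case: the propensity error $\varepsilon$ and the outcome-model error $\delta$ must satisfy $\varepsilon\delta=o_P(n^{-1/2})$. The same authors suggest extending their approach to other sensitivity models.

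This paper asks whether the product rate is needed. We work in a family of models that contains the MSM and is indexed by the law of a worst-case odds ratio $M$. The answer depends on one feature of that law, the probability of a near tie between two independent copies,
\begin{equation}\label{eq:omega}
\omega(\varepsilon)=\P(|M-M'|\le\varepsilon).
\end{equation}
Outcomes are bounded throughout, fitted propensities satisfy overlap, and the lower bounds use atomless covariates. There are three main results.
\begin{enumerate}
\item \textbf{The smallest valid bound}:\quad Suppose the fitted treatment odds are correct up to a factor $\kappa$ and nothing is known about the outcomes. We give a formula for the smallest bound that a valid procedure can report, and a score that attains it. In the MSM the formula involves at most three conditional quantiles.

\item \textbf{The optimal rate}:\quad Suppose the fitted outcome densities are bounded above and below. The unavoidable cost of protecting against errors $(\varepsilon,\delta)$ has order $\varepsilon\min\{\delta,\omega(\varepsilon)\}$, and a margin of this order suffices for the DVDS estimator. In the MSM this is the product rate. If $\omega(\varepsilon)\asymp\varepsilon^D$ and the outcome model may be arbitrarily wrong, the threshold for valid root-$n$ limits is $\varepsilon\asymp n^{-1/(2+2D)}$. Each $D\in(0,1]$ occurs for a model lying between any two given MSMs.

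\item \textbf{Inference from one rate}:\quad If $M$ has a bounded density with interval support, cross-fitted Wald limits are asymptotically valid whenever $\varepsilon=o_P(n^{-1/4})$. The outcome learner may converge slowly, to the wrong limit, or not at all. The same holds in the MSM with $\Lambda>1$ for homoscedastic outcomes, under a growth condition at the quantile and with a suitable regression step. The exponent $1/4$ cannot be lowered in either setting.
\end{enumerate}

The gain comes from the sign of the bias. When $M$ has no atoms, any outcome-model error that could combine with the propensity error also makes the estimator more conservative. The gain concerns coverage only: a poor outcome model still gives wide bounds.

The closest earlier idea is due to \citet{jls}. Their dual bounds for observational studies are valid under either a product rate or a separate assumption that the conservative bias is large enough. We identify when that bias compensates automatically, whatever the outcome error, and prove that the resulting condition is optimal. \citet{jrz} extend validity under misspecification to $f$-divergence models, and \citet{tan2024} obtains doubly robust intervals in the MSM from sparse working models. Our lower bounds use the black-box framework of \citet{bkw}. In that framework, \citet{js} prove that two-sided estimation error is at least of order $\varepsilon\delta$ for the average treatment effect and many other functionals. Our MSM lower bound is a one-sided relative of theirs. For the other models, one-sided inference follows a different rate.

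Section~\ref{sec:setup} defines the models and Section~\ref{sec:exact} derives the smallest valid bound. Section~\ref{sec:est} analyzes the bias of the DVDS estimator. Sections~\ref{sec:rate} and~\ref{sec:wald} treat optimal rates and Wald limits. Section~\ref{sec:num} works through an example and Section~\ref{sec:disc} discusses limitations. Proofs appear in Appendix~\ref{app:proofs}.

\section{Sensitivity models and problem statement}\label{sec:setup}

Each unit has Euclidean covariates $X$, a treatment $Z\in\{0,1\}$, potential outcomes $Y(0),Y(1)\in[0,1]$, and a Euclidean unmeasured confounder $U$. We observe $n$ independent copies of $(X,Z,Y)$ with $Y=Y(Z)$, drawn from a law $P$.

Fix $\Lambda\ge1$ and a concave function $g:[0,1]\to[0,1]$ with $g(0)=0$, $g(1)=1$, and all chord slopes in $[\Lambda^{-1},\Lambda]$.

\begin{definition}[Sensitivity model with profile $g$]\label{def:model}
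A full-data law belongs to the model if it induces $P$, if $(Y(0),Y(1))$ is independent of $Z$ given $(X,U)$, and if for almost every $x$ and all Borel sets $A$,
\[
\P(U\in A\mid X=x,Z=0)\le g\big(\P(U\in A\mid X=x,Z=1)\big).
\]
\end{definition}

Constraints of this form are the trade-off functions of \citet{drs}. Let $m$ be the left derivative of $g$, with $m(0)=m(0+)$, and let $M=m(V)$ for $V$ uniform on $[0,1]$. Then $\E M=1$, and $M$ has the law of the odds ratio produced by the strongest allowed confounder. Conversely, every mean-one law on $[\Lambda^{-1},\Lambda]$ arises from some $g$.

The MSM requires the likelihood ratio of $U$ between the arms to lie in $[\Lambda^{-1},\Lambda]$. It has profile $g_\Lambda(u)=\min\{\Lambda u,\,1-(1-u)/\Lambda\}$. Here $M$ equals $\Lambda^{-1}$ with probability $\tau=\Lambda/(\Lambda+1)$ and equals $\Lambda$ otherwise. A smooth example is
\begin{equation}\label{eq:po}
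g(u)=\frac{\Lambda u}{1-u+\Lambda u},\qquad\Lambda>1,
\end{equation}
for which $M$ has a bounded density with support $[\Lambda^{-1},\Lambda]$. For binary outcomes, \eqref{eq:po} gives the same bound on $\E[Y(1)]$ as Rosenbaum's model \citep{yadlowsky}.

Our target is the sharp upper bound $\psi(P)$ on $\E[Y(1)]$. The sharp lower bound follows by replacing $Y$ with $1-Y$, and Appendix~\ref{app:ate} covers the average treatment effect. Fix $\alpha\in(0,1)$.

\begin{definition}[Valid limit]
A statistic $T$ is \emph{valid over} a class $\cP$ if $P^n(T\ge\psi(P))\ge1-\alpha$ for every $P\in\cP$.
\end{definition}

Until Section~\ref{sec:wald}, the fitted nuisance functions are fixed, as they would be after conditioning on a training sample. The classes $\cP$ will restrict only their errors.

\bigskip
\noindent\textbf{Notations}. Write $\{t\}_+=\max\{t,0\}$. Integrals in $t$ and $u$ run over $[0,1]$. Define
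\begin{align*}
e(x)&=P(Z=1\mid X=x)\in(0,1) &&\text{Propensity score}\\
w(x)&=(1-e(x))/e(x) &&\text{Odds against treatment}\\
S(t\mid x)&=P(Y>t\mid X=x,Z=1) &&\text{Treated survival function}\\
\rho(x)&=\textstyle\int g(S(t\mid x))\d t &&\text{Worst-case regression.}
\end{align*}
The fits are a function $\hat e$ and a conditional survival function $\hat S$ of a law on $[0,1]$, and $\hat w=(1-\hat e)/\hat e$. The norm $\|\cdot\|_2$ is that of $L^2(P)$. Outcome error is measured by the root-mean-square Wasserstein distance
\[
\|\hat S-S\|_W=\Big\|\int|\hat S(t\mid X)-S(t\mid X)|\d t\Big\|_2\le1.
\]
We often drop the arguments $x$ and $t$.

\begin{condition}[Overlap]\label{c:overlap}
For some $\zeta>0$ and all $x$, $\zeta\le\hat e(x)\le1-\zeta$.
\end{condition}

\section{Partial identification with an inexact propensity score}\label{sec:exact}

We first record the sharp bound. It is a distortion risk measure in the sense of \citet{wang}, and for $g_\Lambda$ it is Proposition 3 of \citet{dgk}.

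\begin{proposition}\label{p:id}
The sharp upper bound on $\E[Y(1)]$ is attained and equals $\psi(P)=\E[ZY+(1-Z)\rho(X)]$.
\end{proposition}

Because the bound is attained, a limit that covers $\E[Y(1)]$ under every allowed confounder must cover $\psi(P)$. Our lower bounds thus apply to inference on the causal parameter itself.

\subsection{The bound}

Fix $\kappa>1$ and let $\cP_\kappa$ contain all laws with $\kappa^{-1}\le w(X)/\hat w(X)\le\kappa$ almost surely. For $P\in\cP_\kappa$, define $p(x)\in[0,1]$ by
\[
w(x)/\hat w(x)=p(x)\kappa+(1-p(x))\kappa^{-1}.
\]
For a number $p\in[0,1]$, let $L$ equal $\kappa$ with probability $p$ and $\kappa^{-1}$ otherwise, independently of $M$. Let $q_p$ be the nonincreasing quantile function of the product $LM$, and put $G_p(u)=\int_0^u q_p(v)\d v$. Define
\begin{equation}\label{eq:psibar}
\bar\psi_\kappa(P)=\E\Big[ZY+Z\hat w(X)\int G_{p(X)}(S(t\mid X))\d t\Big].
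\end{equation}
When $e=\hat e$, this is the sharp bound in the model whose worst-case odds ratio is $LM$. In other words, a possible propensity error behaves like a second, independent confounder. The same product governs composition in differential privacy \citep{kov,drs}.

\subsection{A score that attains it}

For $\lambda\ge0$, let $r\mapsto a(\lambda)+b(\lambda)r$ be the affine function that agrees with $r\mapsto\E\{rM-\lambda\}_+$ at $r=\kappa$ and $r=\kappa^{-1}$. Given any guess $\hat p(x)\in[0,1]$, set $\hat\lambda=q_{\hat p(x)}(\hat S(t\mid x))$ and
\[
\phi_\kappa(x,y,z)=zy+\int\Big[(1-z)\,b(\hat\lambda)+z\hat w(x)\big(a(\hat\lambda)+\hat\lambda\,\I\{y>t\}\big)\Big]\d t.
\]

\begin{theorem}[Smallest valid bound]\label{t:exact}
Assume Condition~\ref{c:overlap} and let $P\in\cP_\kappa$.
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item If $X$ is atomless under $P$, then for every $n$, every $T$ valid over $\cP_\kappa$ satisfies $P^n(T\ge\bar\psi_\kappa(P))\ge1-\alpha$.
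\item For any $\hat p$ and $\hat S$,
\[
\psi(P)\le\bar\psi_\kappa(P)\le\E_P[\phi_\kappa]\le\bar\psi_\kappa(P)+\frac{2\kappa}{\zeta}\big(\Lambda\|\hat S-S\|_W+\|\hat p-p\|_2\big).
\]
The sample mean of $\phi_\kappa$ plus $(3\kappa\Lambda/\zeta)\sqrt{2\log(1/\alpha)/n}$ is valid over $\cP_\kappa$.
\end{enumerate}
\end{theorem}

The difference $\bar\psi_\kappa-\psi$ is thus the exact price of not knowing the propensity score. Part (i) holds because a finite sample cannot exclude a rapidly varying function of $X$ that affects both treatment and outcome. This device goes back at least to \citet{rr}, and we use it much as \citet{barber} does.

\section{The DVDS estimator and its bias}\label{sec:est}

The score $\phi_\kappa$ needs a known error bound. The usual one-step score does not. With $\hat\eta=(\hat e,\hat S)$ and $\hat\rho=\int g(\hat S)\d t$, it is
\begin{equation}\label{eq:score}
\phi(x,y,z;\hat\eta)=zy+(1-z)\hat\rho(x)+z\hat w(x)\int m(\hat S(t\mid x))\big(\I\{y>t\}-\hat S(t\mid x)\big)\d t.
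\end{equation}
We call its sample mean $\hat\psi$ the DVDS estimator. To see the connection, take $g=g_\Lambda$ and let $\hat Q$ be the $\tau$-quantile of the fitted law. Then $m(\hat S(t\mid x))$ equals $\Lambda$ for $t\ge\hat Q(x)$ and $\Lambda^{-1}$ otherwise. With $\ell(v)=\Lambda\{v\}_+-\Lambda^{-1}\{-v\}_+$, the score becomes that of \citet{dgk}:
\begin{equation}\label{eq:msmscore}
zy+(1-z)\hat\rho(x)+z\hat w(x)\big(\hat Q(x)+\ell(y-\hat Q(x))-\hat\rho(x)\big).
\end{equation}

Let $\Delta(u,\hat u)=g(\hat u)+m(\hat u)(u-\hat u)-g(u)$, which is nonnegative by concavity. Since $e\hat w=(1-e)+(e/\hat e-1)$, conditioning on $X$ in \eqref{eq:score} gives
\begin{equation}\label{eq:bias}
\E_P[\phi(\cdot;\hat\eta)]-\psi(P)=
\underbrace{\E\Big[(1-e)\int\Delta(S,\hat S)\d t\Big]}_{\Gap}
+\underbrace{\E\Big[\Big(\frac e{\hat e}-1\Big)\int m(\hat S)(S-\hat S)\d t\Big]}_{\Rem}.
\end{equation}
The standard argument discards $\Gap\ge0$ and bounds $\Rem$ by a product of errors. The next result uses $\Gap$ to absorb most of $\Rem$.

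\begin{condition}[Fitted densities]\label{c:dens}
For some $B\ge1$ and all $x$, the law $\hat S(\cdot\mid x)$ has a density with values in $[B^{-1},B]$ on $[0,1]$.
\end{condition}

\begin{proposition}\label{p:bias}
Assume Condition~\ref{c:overlap} and $\|\hat e-e\|_2\le\varepsilon$.
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item We always have $|\Rem|\le(\Lambda/\zeta)\,\varepsilon\,\|\hat S-S\|_W$.
\item Under Condition~\ref{c:dens}, $|\Rem|\le\tfrac12\Gap+C\varepsilon\,\omega(\varepsilon)$, where $C$ depends only on $(\Lambda,\zeta,B)$.
\item If $M$ has a bounded density, then $|\Rem|\le\tfrac12\Gap+C\varepsilon^2$ for every $\hat S$, where $C$ depends only on $\Lambda$, $\zeta$, and the density bound.
\end{enumerate}
\end{proposition}

Parts (ii) and (iii) place no condition on the true outcome law. They do use the fact that $\hat\rho$ and $m(\hat S)$ come from the same fit $\hat S$.

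\section{Theory for optimal rates}\label{sec:rate}

\subsection{Matching lower and upper bounds}

For $\varepsilon,\delta\in(0,1]$, let
\[
\cP(\varepsilon,\delta)=\{P:\|\hat e-e\|_2\le\varepsilon,\ \|\hat S-S\|_W\le\delta\}.
\]
Taking $\delta=1$ leaves the outcome law unrestricted. Let $\hat P$ be any law with atomless $X$ under which both fits are correct. We measure the cost of validity by how far a limit must overshoot at $\hat P$.

\begin{theorem}[Optimal rate]\label{t:rate}
Assume Conditions~\ref{c:overlap} and~\ref{c:dens}, and put $R(\varepsilon,\delta)=\varepsilon\min\{\delta,\omega(\varepsilon)\}$. There are constants $c,C>0$, depending only on $(\Lambda,\zeta,B)$, such that for every $n$:
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item Every $T$ valid over $\cP(\varepsilon,\delta)$ satisfies
\[
\hat P^n\big(T\ge\psi(\hat P)+cR(\varepsilon,\delta)\big)\ge1-\alpha.
\]
\item The estimator $\hat\psi$ is unbiased under $\hat P$, and
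\[
\hat\psi+CR(\varepsilon,\delta)+C\sqrt{\log(1/\alpha)/n}
\]
is valid over $\cP(\varepsilon,\delta)$.
\end{enumerate}
\end{theorem}

Given sequences $(\varepsilon_n,\delta_n)$, say that \emph{root-$n$ limits exist} if some $T_n$ is valid over $\cP(\varepsilon_n,\delta_n)$ and satisfies $T_n=\psi(\hat P)+O_P(n^{-1/2})$ under $\hat P$.

\begin{corollary}\label{cor}
Under Conditions~\ref{c:overlap} and~\ref{c:dens}, root-$n$ limits exist if and only if $R(\varepsilon_n,\delta_n)=O(n^{-1/2})$. In particular:
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item If $M$ has an atom, as in the MSM, they exist if and only if $\varepsilon_n\delta_n=O(n^{-1/2})$.
\item If $\omega(\varepsilon)\asymp\varepsilon^D$ as $\varepsilon\to0$ and $\delta_n=1$, they exist if and only if $\varepsilon_n=O(n^{-1/(2+2D)})$. A bounded density for $M$ gives $D=1$.
\item For any $1\le\Lambda_0<\Lambda$ and $D\in(0,1]$, some profile with $g_{\Lambda_0}\le g\le g_\Lambda$ has $\omega(\varepsilon)\asymp\varepsilon^D$.
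\end{enumerate}
\end{corollary}

Part (i) shows that the product rate in Theorem 4 of \citet{dgk} cannot be relaxed by any black-box method. Indeed, their transformed outcome is $\Lambda$-Lipschitz in $y$, so their regression error is at most $\Lambda\delta$ on $\cP(\varepsilon,\delta)$. The laws in our lower bound also have densities bounded above and below. Since Theorem~\ref{t:rate}(i) holds for every $\alpha$, the worst-case coverage of the Wald limit tends to zero whenever $\sqrt n\,R(\varepsilon_n,\delta_n)\to\infty$.

The exponent $D$ in part (ii) is the correlation dimension of the law of $M$ \citep{gp}. By part (iii), an arbitrarily small enlargement of the MSM changes the required propensity rate, with no outcome assumptions, from $n^{-1/2}$ to $n^{-1/4}$. Each rate refers to the sharp bound of its own model, so the gain does not come from slack in the target.

\subsection{Changing the model cannot improve on the fourth root}

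One might hope to tolerate larger errors with a model outside Definition~\ref{def:model}. The next result excludes this for bounds computed separately at each covariate value, under a weak requirement that the bound be informative.

\begin{proposition}\label{p:universal}
Let $Y$ be binary and $\mu(x)=\E[Y\mid X=x,Z=1]$. Replace the target by $\psi(P)=\E[\Psi(e(X),\mu(X))]$, for any measurable $\Psi$ with $\mu\le\Psi(e,\mu)\le1$. Suppose $\beta=1-2\Psi(1/2,\mu_0)>0$ for some $\mu_0>0$. Then for each $\varepsilon\in(0,1]$ there is a law $P$ with constant propensity $\hat e\in[\mu_0,1-\mu_0]$ such that every $T$ valid over $\{\|e-\hat e\|_\infty\le\varepsilon\}$ satisfies
\[
P^n\big(T\ge\psi(P)+\beta\varepsilon^2/2\big)\ge1-\alpha.
\]
\end{proposition}

The condition $\Psi\ge\mu$ holds whenever the model allows unconfoundedness. The condition $\beta>0$ says that a balanced study with a small enough success rate can establish $\E[Y(1)]<1/2$. Every profile $g$ satisfies both.

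\section{Theory for Wald inference}\label{sec:wald}

We now let the nuisances be estimated and show that no margin needs to be added. Fix $P$ and split the sample into a fixed number $K\ge2$ of folds of asymptotically equal size. Let $\hat\phi_i$ be the score of unit $i$, computed with nuisances trained on the other folds. Set
\[
\hat\psi=\frac1n\sum_{i=1}^n\hat\phi_i,\qquad
\hat\sigma^2=\frac1{n(n-1)}\sum_{i=1}^n(\hat\phi_i-\hat\psi)^2.
\]
Assumptions on the fits apply to every fold, with constants that do not depend on $n$. Write $z_{1-\alpha}$ for the standard normal quantile.

\begin{condition}[Primitives]\label{c:prim}
Both $e$ and $\hat e$ take values in $[\zeta,1-\zeta]$, and the score at the true nuisances has variance $\sigma^2>0$.
\end{condition}

\begin{theorem}[Inference from one rate]\label{t:wald}
Assume Condition~\ref{c:prim} and one of the following:
\begin{enumerate}[itemsep=0pt]
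\item \emph{Smooth case}. $M$ has a bounded density, its support is an interval, and $\|\hat e-e\|_2=o_P(n^{-1/4})$.
\item \emph{Atomless case}. $M$ has no atoms, Condition~\ref{c:dens} holds, each $S(\cdot\mid x)$ is strictly decreasing on $[0,1]$, and $\|\hat e-e\|_2\,\omega(\|\hat e-e\|_2)=o_P(n^{-1/2})$.
\end{enumerate}
Then, with no accuracy or convergence assumption on $\hat S$,
\begin{equation}\label{eq:cover}
\liminf_{n\to\infty}\P(\psi\le\hat\psi+z_{1-\alpha}\hat\sigma)\ge1-\alpha.
\end{equation}
If also $\Gap=o_P(n^{-1/2})$, then $\sqrt n(\hat\psi-\psi)\rightsquigarrow N(0,\sigma^2)$ and the coverage tends to $1-\alpha$.
\end{theorem}

The smooth case allows any outcome law on $[0,1]$. Through \eqref{eq:po}, it includes Rosenbaum's bound for a binary outcome. When $g''$ is bounded, the final condition follows from $\int\!\int(\hat S-S)^2\d t\d P=o_P(n^{-1/2})$. The outcome learner therefore determines whether the limit is sharp, while its validity depends only on the propensity learner.

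In the MSM, only errors in the quantile produce a gap. The argument still applies when those errors account for most of the regression error. Let $Q(x)$ be the true conditional $\tau$-quantile among the treated.

\begin{theorem}[The marginal sensitivity model]\label{t:msm}
Let $g=g_\Lambda$ with $\Lambda>1$, and use the score \eqref{eq:msmscore} with any $[0,1]$-valued fits $\hat Q$ and $\hat\rho$. Assume Condition~\ref{c:prim} and that, for some $\gamma>0$,
\begin{equation}\label{eq:growth}
|1-S(q\mid x)-\tau|\ge\gamma\,|q-Q(x)|\quad\text{for all }x\text{ and all }q\in[0,1].
\end{equation}
Then \eqref{eq:cover} holds provided that, for some constant $C_1$,
\begin{equation}\label{eq:link}
\|\hat e-e\|_2=o_P(n^{-1/4})\quad\text{and}\quad\|\hat\rho-\rho\|_2\le C_1\|\hat Q-Q\|_2+O_P(n^{-1/4}).
\end{equation}
\end{theorem}

Call $P$ \emph{homoscedastic} if $Y-Q(X)$ is independent of $X$ given $Z=1$. Then $\rho-Q$ equals the constant $c_0=\E[\ell(Y-Q(X))\mid Z=1]$. Fit $\hat Q$ by any method on half of the training data, and let $\hat c$ be the average of $\ell(Y-\hat Q(X))$ over the treated units in the other half. Since $\ell$ is $\Lambda$-Lipschitz,
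\[
|\hat c-c_0|\le(\Lambda/\zeta)\|\hat Q-Q\|_2+O_P(n^{-1/2}).
\]
Hence $\hat\rho=\hat Q+\hat c$, clipped to $[0,1]$, satisfies the second part of \eqref{eq:link} however poor $\hat Q$ is. The next result shows that the rate $n^{-1/4}$ is needed here, and that it deteriorates to $n^{-1/2}$ under unconfoundedness.

\begin{proposition}\label{p:homo}
Let $g=g_\Lambda$, $\hat e\equiv1/2$, and $\varepsilon\in(0,1]$. Let $\cP$ contain the homoscedastic laws with $\|e-\hat e\|_\infty\le\varepsilon$ that satisfy \eqref{eq:growth} with $\gamma=1-\tau$. There is a law $P\in\cP$ such that every $T$ valid over $\cP$ satisfies
\[
P^n\Big(T\ge\psi(P)+\tfrac1{64}\min\Big\{\varepsilon,\frac{\varepsilon^2}{\Lambda-1}\Big\}\Big)\ge1-\alpha,
\]
where the minimum is $\varepsilon$ if $\Lambda=1$.
\end{proposition}

\section{Numerical illustration}\label{sec:num}

Let $e=\hat e\equiv1/2$ and let the treated outcomes be uniform on $[0,1]$ at every $x$. By \eqref{eq:area} in the appendix, the exact price in Theorem~\ref{t:exact} is
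\[
\bar\psi_\kappa-\psi=\frac{\kappa}{4(1+\kappa)^2}\,\E\big\{\kappa\min(M,M')-\kappa^{-1}\max(M,M')\big\}_+.
\]
We compare two models that both have $\psi=0.55$: the MSM with $\Lambda=1.5$, and the model with $M$ uniform on $[0.4,1.6]$. For $\kappa\le1.5$, direct integration gives the respective prices
\[
0.12\,\frac{\kappa-1}{\kappa+1}\qquad\text{and}\qquad\frac{(\kappa-1)^2(64\kappa^{-2}-1)}{270}.
\]
Table~\ref{tab} also reports the cost of absorbing the propensity error by replacing $\Lambda$ with $\Lambda\kappa$ in the MSM. In this example, that shortcut costs about twice as much as necessary.

\begin{table}[h]
\centering
\begin{tabular}{lrrrr}
\toprule
Odds error $\kappa$ & 1.01 & 1.05 & 1.10 & 1.20\\
\midrule
MSM, replacing $\Lambda$ by $\Lambda\kappa$ & 1.19 & 5.83 & 11.32 & 21.43\\
MSM, smallest valid bound & 0.60 & 2.93 & 5.71 & 10.91\\
Uniform $M$, smallest valid bound & 0.02 & 0.53 & 1.92 & 6.44\\
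\bottomrule
\end{tabular}
\caption{Increase in the upper bound, multiplied by $1000$. The entries are evaluations of closed-form expressions.}\label{tab}
\end{table}

\section{Discussion}\label{sec:disc}

The product rate is needed in the MSM because its profile is piecewise linear. Some outcome-model errors then move the bound without creating any conservative bias. Curvature in the profile removes those directions, and $\omega$ measures how much protection results.

Two limitations should be kept in mind. First, the lower bounds concern classes defined by estimation error alone, and smoothness or sparsity may permit better methods. Second, Theorem~\ref{t:rate} measures overshoot when the fits are correct. It is not a minimax rate for two-sided estimation. We have not treated unbounded outcomes or unbounded odds ratios.

\begin{thebibliography}{99}
\bibitem[Balakrishnan et~al.(2023)]{bkw} Balakrishnan, S., E.~H. Kennedy, and L.~Wasserman (2023). The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116.
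\bibitem[Barber(2020)]{barber} Barber, R.~F. (2020). Is distribution-free inference possible for binary regression? \emph{Electronic Journal of Statistics} 14, 3487--3524.
\bibitem[Dong et~al.(2022)]{drs} Dong, J., A.~Roth, and W.~J. Su (2022). Gaussian differential privacy. \emph{Journal of the Royal Statistical Society, Series B} 84, 3--37.
\bibitem[Dorn et~al.(2021)]{dgk} Dorn, J., K.~Guo, and N.~Kallus (2021). Doubly-valid/doubly-sharp sensitivity analysis for causal inference with unmeasured confounding. arXiv:2112.11449. Numbering follows the July 2022 version.
\bibitem[Grassberger and Procaccia(1983)]{gp} Grassberger, P. and I.~Procaccia (1983). Measuring the strangeness of strange attractors. \emph{Physica D} 9, 189--208.
\bibitem[Ji et~al.(2023)]{jls} Ji, W., L.~Lei, and A.~Spector (2023). Model-agnostic covariate-assisted inference on partially identified causal effects. arXiv:2310.08115, revised 2026.
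\bibitem[Jin and Syrgkanis(2025)]{js} Jin, J. and V.~Syrgkanis (2025). Sharp structure-agnostic lower bounds for general linear functional estimation. arXiv:2512.17341.
\bibitem[Jin et~al.(2022)]{jrz} Jin, Y., Z.~Ren, and Z.~Zhou (2022). Sensitivity analysis under the $f$-sensitivity models: a distributional robustness perspective. arXiv:2203.04373.
\bibitem[Kairouz et~al.(2015)]{kov} Kairouz, P., S.~Oh, and P.~Viswanath (2015). The composition theorem for differential privacy. \emph{International Conference on Machine Learning}, 1376--1385.
\bibitem[Robins and Ritov(1997)]{rr} Robins, J.~M. and Y.~Ritov (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. \emph{Statistics in Medicine} 16, 285--319.
\bibitem[R\"uschendorf(2009)]{rusch} R\"uschendorf, L. (2009). On the distributional transform, Sklar's theorem, and the empirical copula process. \emph{Journal of Statistical Planning and Inference} 139, 3921--3927.
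\bibitem[Tan(2006)]{tan2006} Tan, Z. (2006). A distributional approach for causal inference using propensity scores. \emph{Journal of the American Statistical Association} 101, 1619--1637.
\bibitem[Tan(2022)]{tan2024} Tan, Z. (2022). Model-assisted sensitivity analysis for treatment effects under unmeasured confounding via regularized calibrated estimation. arXiv:2209.11383.
\bibitem[Wang(1996)]{wang} Wang, S. (1996). Premium calculation by transforming the layer premium density. \emph{ASTIN Bulletin} 26, 71--92.
\bibitem[Yadlowsky et~al.(2018)]{yadlowsky} Yadlowsky, S., H.~Namkoong, S.~Basu, J.~Duchi, and L.~Tian (2018). Bounds on the conditional and average treatment effect with unobserved confounding factors. arXiv:1808.09521.
\end{thebibliography}

\appendix

\section{Average treatment effect}\label{app:ate}

Let $\tilde g(u)=1-g^{-1}(1-u)$. Taking complements in Definition~\ref{def:model} gives the same constraint with the arms exchanged and profile $\tilde g$. Let $\tilde\psi$ be the bound of Proposition~\ref{p:id} for the data $(X,1-Z,1-Y)$ and profile $\tilde g$, so that $\E[1-Y(0)]\le\tilde\psi$. The construction in the proof of that proposition attains both bounds at once. The sharp upper bound on the average treatment effect is therefore $\psi+\tilde\psi-1$.

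The odds ratio of $\tilde g$ has law $\P(\tilde M\in A)=\E[M\,\I\{1/M\in A\}]$. It inherits from $M$ the absence of atoms, a bounded density, and interval support. Also $\tilde\omega(\varepsilon)\le\Lambda^2\omega(\Lambda^2\varepsilon)\le5\Lambda^4\omega(\varepsilon)$ by Lemma~\ref{l:ties}.

Theorems~\ref{t:rate} and~\ref{t:wald} extend to this target when their conditions are imposed on both arms. For the upper bounds, add the two scores and use the sum of the two gaps in Lemma~\ref{l:wald}. For the lower bound, our splits leave the control outcome law unchanged. The conditional value of $\tilde\psi$ is then affine in $e$, so splitting does not change its average.

\section{Proofs}\label{app:proofs}

\subsection{Preparation}

For a bounded random variable $N$, let $q_N$ be the left-continuous nonincreasing function with $q_N(V)\sim N$ and $q_N(0)=q_N(0+)$. Put $I_N(u)=\int_0^u q_N(v)\d v$. Thus $g=I_M$ and $G_p=I_{LM}$. Primes denote independent copies.

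\begin{lemma}[Rearrangements]\label{l:rearr}
The following hold.
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item $I_N(u)\le\lambda u+\E\{N-\lambda\}_+$ for every $\lambda$, with equality at $\lambda=q_N(u)$.
\item $\E[N\I_A]\le I_N(\P(A))$ for every event $A$.
\item $\int I_N(u)\d u=\tfrac12\E\max(N,N')$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) says $\int_0^u(q_N-\lambda)\le\int_0^1\{q_N-\lambda\}_+$, and equality at $q_N(u)$ follows from monotonicity. For (b), use $\E[N\I_A]\le\lambda\P(A)+\E\{N-\lambda\}_+$ and the equality in (a). For (c), the left side is $\int_0^1(1-v)q_N(v)\d v$, and $\min(V,V')$ has density $2(1-v)$.
\end{proof}

\begin{lemma}[Near ties]\label{l:ties}
For $\varepsilon>0$ and $k\ge0$, $\omega(k\varepsilon)\le(2k+3)\,\omega(\varepsilon)$. In particular, $\omega(\varepsilon)\ge\varepsilon/(5\Lambda)$ for $\varepsilon\le1$.
\end{lemma}

\begin{proof}
Let $p_j=\P(j\varepsilon\le M<(j+1)\varepsilon)$, so that $\omega(\varepsilon)\ge\sum_jp_j^2$. By Cauchy--Schwarz,
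\[
\omega(k\varepsilon)\le\sum_{|i-j|\le\lceil k\rceil}p_ip_j\le(2\lceil k\rceil+1)\sum_jp_j^2.
\]
For the second claim, take $k=\Lambda/\varepsilon$ and note that $\omega(\Lambda)=1$.
\end{proof}

A \emph{split} of $P$ consists of a measurable $\pi(x)\in[0,1]$ and conditional laws $P^\pm(\cdot\mid x)$ for $(Z,Y)$ such that $\pi P^++(1-\pi)P^-=P(\cdot\mid x)$. For a Borel set $A$, let $P_A$ have the covariate law of $P$, with conditional law $P^+$ on $A$ and $P^-$ elsewhere. Each target in this paper has the form $\psi(P_A)=\E[\I_A\Psi^++\I_{A^c}\Psi^-]$ for functions $\Psi^\pm(x)\in[-1,1]$. Put $\psi^\star=\E[\pi\Psi^++(1-\pi)\Psi^-]$.

\begin{lemma}[Hidden splits]\label{l:hidden}
If $X$ is atomless under $P$ and $T$ is valid over the collection of all $P_A$, then $P^n(T\ge\psi^\star)\ge1-\alpha$.
\end{lemma}

\begin{proof}
Partition the covariate space into $J$ cells of probability $1/J$, and let $j(x)$ be the cell containing $x$. Draw independent uniform variables $V_1,\dots,V_J$, set $A=\{x:V_{j(x)}<\pi(x)\}$, and sample the data from $P_A^n$.

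The covariates are independent of the $V_j$. Given covariates in distinct cells, the pairs $(Z_i,Y_i)$ are therefore independent with laws $P(\cdot\mid X_i)$. It follows that the marginal law of the data is within $n^2/J$ of $P^n$ in total variation.

Next, $\psi(P_A)$ has mean $\psi^\star$ and is a sum of $J$ independent terms bounded by $1/J$. Its variance is at most $1/J$. Validity and Chebyshev's inequality give, for any $s>0$,
\[
P^n(T\ge\psi^\star-s)\ge1-\alpha-\frac{n^2}J-\frac1{Js^2}.
\]
Let $J\to\infty$ and then $s\downarrow0$.
\end{proof}

We mostly use the following split. Let $P\in\cP_\kappa$ and let $S_\pm$ be conditional survival functions with $pS_++(1-p)S_-=S$. Give $P^\pm$ the propensity $e_\pm=1/(1+\kappa^{\pm1}\hat w)$, the treated survival function $S_\pm$, and the control outcome law of $P$. Set $\pi=pe/e_+$. Since $p/e_++(1-p)/e_-=1+w=1/e$, we have $1-\pi=(1-p)e/e_-$. Hence
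\[
\pi e_++(1-\pi)e_-=e\quad\text{and}\quad\pi e_+S_++(1-\pi)e_-S_-=eS,
\]
so this is a split of $P$. Every $P_A$ lies in $\cP_\kappa$. Because $1-e_\pm=\kappa^{\pm1}\hat we_\pm$,
\begin{equation}\label{eq:star}
\psi^\star=\E[ZY]+\E\Big[e\hat w\int\big(p\kappa\,g(S_+)+(1-p)\kappa^{-1}g(S_-)\big)\d t\Big].
\end{equation}
If $e=\hat e$ and $\kappa=\exp(\varepsilon)$, then $p=1/(1+\kappa)$ and $|e_\pm-\hat e|\le\varepsilon/4$, because the logistic function is $1/4$-Lipschitz.

\begin{lemma}[The optimal split]\label{l:split}
Let $p\in[0,1]$ and $r=p\kappa+(1-p)\kappa^{-1}$. There are continuous distribution functions $u_\pm$ on $[0,1]$, jointly measurable in $(p,u)$, such that
\begin{gather}
pu_+(u)+(1-p)u_-(u)=u,\label{eq:avg}\\
p\kappa\,g(u_+(u))+(1-p)\kappa^{-1}g(u_-(u))\ge G_p(u)\ge r\,g(u),\label{eq:gain}\\
\int|u_\pm(u)-u|\d u\le\omega\big(\Lambda(\kappa^2-1)\big).\label{eq:size}
\end{gather}
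Moreover,
\begin{equation}\label{eq:area}
\int(G_p-rg)\d u=\frac{p(1-p)}2\,\E\big\{\kappa\min(M,M')-\kappa^{-1}\max(M,M')\big\}_+.
\end{equation}
\end{lemma}

\begin{proof}
If $p\in\{0,1\}$, then $G_p=rg$ and we take $u_\pm(u)=u$. Otherwise let $\xi$ be an independent uniform variable and put
\[
\Phi(\lambda)=\P(L'M'>\lambda)+\xi\,\P(L'M'=\lambda).
\]
The randomized rank $W=\Phi(LM)$ is uniform on $[0,1]$, and $LM=q_p(W)$ almost surely. This is the distributional transform applied to $-LM$ \citep{rusch}. Let $W_\pm=\Phi(\kappa^{\pm1}M)$ and $u_\pm(u)=\P(W_\pm\le u)$. Conditioning on $L$ gives \eqref{eq:avg}. As both functions are nondecreasing, \eqref{eq:avg} also shows that they are Lipschitz, with constants $1/p$ and $1/(1-p)$.

Next,
\[
G_p(u)=\E[LM\,\I\{W\le u\}]=p\kappa\,\E[M\I\{W_+\le u\}]+(1-p)\kappa^{-1}\E[M\I\{W_-\le u\}].
\]
Lemma~\ref{l:rearr}(b) for $M$ gives the first inequality in \eqref{eq:gain}. The same lemma for $LM$, with $M=m(V)$ and $A=\{V\le u\}$, gives the second.

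Since $\Phi$ is nonincreasing, $W_+\le W_-$ and so $u_-(u)\le u\le u_+(u)$. Therefore
\[
\int|u_\pm(u)-u|\d u\le\E[W_--W_+]\le\P(\kappa^{-1}M\le L'M'\le\kappa M).
\]
On the last event $\kappa^{-2}M\le M'\le\kappa^2M$, so $|M-M'|\le\Lambda(\kappa^2-1)$. This proves \eqref{eq:size}.

Finally, fix numbers $m_1\ge m_2>0$. We can have $L'm_2>Lm_1$ only when $L=\kappa^{-1}$ and $L'=\kappa$. Thus
\[
\E\max(Lm_1,L'm_2)=rm_1+p(1-p)\{\kappa m_2-\kappa^{-1}m_1\}_+.
\]
Average over the ordered values of $(M,M')$ and apply Lemma~\ref{l:rearr}(c) to obtain \eqref{eq:area}.
\end{proof}

\begin{lemma}[Wald limits]\label{l:wald}
Let $\phi_0$ be a bounded score with mean $\psi$ and variance $\sigma^2>0$. Let $\phi_k$ be the score used in fold $k$, and put $\beta_k=\int\phi_k\d P-\psi$. Suppose there are random variables $\Gap_k\ge0$ and a bounded nondecreasing function $\varphi\ge0$ with $\varphi(0+)=0$ such that
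\[
|\beta_k-\Gap_k|\le\tfrac12\Gap_k+o_P(n^{-1/2}),\qquad\|\phi_k-\phi_0\|_2\le\varphi(\Gap_k)+o_P(1).
\]
Then \eqref{eq:cover} holds. If every $\Gap_k$ is $o_P(n^{-1/2})$, then $\sqrt n(\hat\psi-\psi)\rightsquigarrow N(0,\sigma^2)$ and $\sqrt n\,\hat\sigma\to\sigma$ in probability.
\end{lemma}

\begin{proof}
Let $n_k$ be the size of fold $k$. Put $d_*=\max_k\|\phi_k-\phi_0\|_2$, $\Gap_*=\max_k\Gap_k$, and $N_n=n^{-1/2}\sum_i(\phi_0(X_i,Y_i,Z_i)-\psi)$. Chebyshev's inequality, conditional on the training data of each fold, gives
\[
\sqrt n(\hat\psi-\psi)=N_n+\sqrt n\sum_k\frac{n_k}n\beta_k+O_P(1)\,d_*.
\]
Likewise, Markov's inequality shows that the empirical $L^2$ distance between the fitted and true scores is $O_P(1)\,d_*$. The triangle inequality and the law of large numbers then give $\sqrt n\,\hat\sigma=\sigma+O_P(1)\,d_*+o_P(1)$. These two expansions prove the final claim.

In general, they show that for large $n$,
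\[
\sqrt n(\hat\psi+z_{1-\alpha}\hat\sigma-\psi)\ge N_n+z_{1-\alpha}\sigma+\Big[\frac{\sqrt n\,\Gap_*}{4K}-H_n\varphi(\Gap_*)\Big]-o_P(1),
\]
where $0\le H_n=O_P(1)$. If $\Gap_*\le n^{-1/4}$, the bracket is at least $-H_n\varphi(n^{-1/4})=-o_P(1)$. Otherwise it is at least $n^{1/4}/(4K)-H_n\sup\varphi$, which is positive with probability tending to one. Since $N_n\rightsquigarrow N(0,\sigma^2)$, \eqref{eq:cover} follows.
\end{proof}

\subsection{Proof of Proposition~\ref{p:id}}

Condition on $X=x$ and let $\nu_z$ be the law of $U$ in arm $z$. The function $f(U)=\P(Y(1)>t\mid X=x,U)$ is the same in both arms. By the model constraint and Jensen's inequality,
\[
\P(Y(1)>t\mid X=x,Z=0)=\int_0^1\nu_0(f>s)\d s\le\int_0^1g(\nu_1(f>s))\d s\le g(S(t\mid x)).
\]
Integrating over $t$ and $x$ gives the upper bound.

To attain it, let $U$ be uniform given $(X,Z=1)$ and have distribution function $g$ given $(X,Z=0)$. The constraint holds by Lemma~\ref{l:rearr}(b). With $S_0$ the observed control survival function, set
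\[
Y(1)=\int\I\{U<S(t\mid X)\}\d t,\qquad Y(0)=\int\I\{g(U)<S_0(t\mid X)\}\d t.
\]
These are functions of $(X,U)$, and they reproduce $P$. The survival function of $Y(1)$ among controls is $g(S)$, as required. That of $Y(0)$ among the treated is $g^{-1}(S_0)$, which attains the bound $\tilde\psi$ of Appendix~\ref{app:ate}. \qed

\subsection{Proof of Theorem~\ref{t:exact}}

For (i), take $S_\pm(t\mid x)=u_\pm(S(t\mid x))$, with $u_\pm$ from Lemma~\ref{l:split} at $p=p(x)$. Equations \eqref{eq:star} and \eqref{eq:gain} give $\psi^\star\ge\bar\psi_\kappa(P)$. Now apply Lemma~\ref{l:hidden}.

For (ii), put $r=w/\hat w$, so that $1-e=e\hat wr$. The inequality $G_p\ge rg$ gives $\bar\psi_\kappa\ge\psi$. Define
\[
\mathcal L(\lambda;p,u)=\lambda u+p\,\E\{\kappa M-\lambda\}_++(1-p)\,\E\{\kappa^{-1}M-\lambda\}_+.
\]
By the definition of $a$ and $b$, this equals $\lambda u+a(\lambda)+b(\lambda)r$. Consequently
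\[
\E_P[\phi_\kappa]=\E[ZY]+\E\Big[e\hat w\int\mathcal L(\hat\lambda;p,S)\d t\Big].
\]
Lemma~\ref{l:rearr}(a) shows that $\mathcal L(\cdot;p,u)$ has minimum $G_p(u)$, attained at $q_p(u)\in[0,\kappa\Lambda]$. Hence $\E_P[\phi_\kappa]\ge\bar\psi_\kappa$. On $[0,\kappa\Lambda]$, the functions $\mathcal L(\cdot;p,S)$ and $\mathcal L(\cdot;\hat p,\hat S)$ differ by at most $\kappa\Lambda|\hat S-S|+\kappa|\hat p-p|$. Since $\hat\lambda$ minimizes the second, $\mathcal L(\hat\lambda;p,S)-G_p(S)$ is at most twice this quantity. Together with $e\hat w\le1/\zeta$, this proves the last inequality.

The map $r\mapsto\E\{rM-\lambda\}_+$ is nondecreasing, $1$-Lipschitz, and lies in $[0,r]$. So $0\le b\le1$, $|a|\le1$, and $|\phi_\kappa|\le3\kappa\Lambda/\zeta$. Hoeffding's inequality gives validity. \qed

\subsection{Proof of Proposition~\ref{p:bias}}

Let $h=|e(x)-\hat e(x)|$. The integrand of $\Rem$ is at most $(\Lambda h/\zeta)|S-\hat S|$ in absolute value, so (i) follows from Cauchy--Schwarz. For the other parts we may assume $\varepsilon>0$.

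Fix $(x,t)$, write $u=S(t\mid x)$ and $\hat u=\hat S(t\mid x)$, and let $I$ be the interval between them. Since $m$ is monotone, $\Delta(u,\hat u)=\int_I|m(v)-m(\hat u)|\d v$. Thus
\begin{equation}\label{eq:absorb}
\frac{\Lambda h}\zeta|u-\hat u|-\frac{1-e}2\Delta(u,\hat u)=\int_I\Big(\frac{\Lambda h}\zeta-\frac{1-e}2|m(v)-m(\hat u)|\Big)\d v.
\end{equation}
Wherever the integrand is positive, the inequality $\zeta\le1-e+h$ gives
\[
\zeta\,|m(v)-m(\hat u)|\le\frac{2\Lambda h}\zeta+\Lambda h\le\frac{3\Lambda h}\zeta.
\]
With $C_0=3\Lambda/\zeta^2$, expression \eqref{eq:absorb} is therefore at most $(\Lambda h/\zeta)\,\nu(\hat u,C_0h)$, where $\nu(u,s)=\P(|M-m(u)|\le s)$. Integrating,
\begin{equation}\label{eq:rem}
|\Rem|\le\frac12\Gap+\frac\Lambda\zeta\,\E\Big[h\int\nu(\hat S(t\mid X),C_0h)\d t\Big].
\end{equation}

Under Condition~\ref{c:dens}, the substitution $u=\hat S(t\mid x)$ bounds the inner integral by $B\int\nu(u,C_0h)\d u=B\,\omega(C_0h)$. By Lemma~\ref{l:ties},
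\[
\E[h\,\omega(C_0h)]\le\omega(\varepsilon)\,\E\big[h(2C_0h/\varepsilon+3)\big]\le(2C_0+3)\,\varepsilon\,\omega(\varepsilon).
\]
This proves (ii). If $M$ has a density bounded by $B_M$, then $\nu(u,C_0h)\le2B_MC_0h$ for every $u$, and \eqref{eq:rem} gives (iii). \qed

\subsection{Proof of Theorem~\ref{t:rate}}

\textbf{Upper bound}. Under $\hat P$, both terms in \eqref{eq:bias} vanish. On $\cP(\varepsilon,\delta)$, parts (i) and (ii) of Proposition~\ref{p:bias} show that the bias is at least $-C\varepsilon\delta$ and at least $-C\varepsilon\omega(\varepsilon)$. Since $|\phi|\le2\Lambda/\zeta$, Hoeffding's inequality proves (ii).

\medskip\noindent
\textbf{Lower bound}. Take $\kappa=\exp(\varepsilon)$ and $p=1/(1+\kappa)\in[1/4,1/2]$. With $u_\pm$ from Lemma~\ref{l:split}, define
\[
\theta=\frac{\min\{\delta,\omega(\varepsilon)\}}{17B\Lambda\,\omega(\varepsilon)}\le\frac1{17},\qquad
S_\pm=(1-\theta)\hat S+\theta\,u_\pm(\hat S).
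\]
By \eqref{eq:avg}, these functions give a split of $\hat P$. Their densities lie in $[1/(2B),2B]$, because $u_\pm$ are nondecreasing and $4$-Lipschitz.

We first check that every $P_A$ lies in $\cP(\varepsilon,\delta)$. The propensity error is at most $\varepsilon/4$ at each $x$. Also $\kappa^2-1\le7\varepsilon$, so Condition~\ref{c:dens}, \eqref{eq:size}, and Lemma~\ref{l:ties} give, at each $x$,
\[
\int|S_\pm-\hat S|\d t\le\theta B\,\omega(7\Lambda\varepsilon)\le17\theta B\Lambda\,\omega(\varepsilon)\le\delta.
\]

Next we bound the increase in the target. Here $r=1$, so concavity of $g$ and \eqref{eq:gain} give
\[
p\kappa\,g(S_+)+(1-p)\kappa^{-1}g(S_-)\ge g(\hat S)+\theta\,(G_p-g)(\hat S).
\]
We have $G_p-g\ge0$ and $e\hat w=1-\hat e\ge\zeta$. Equation \eqref{eq:star} and Condition~\ref{c:dens} therefore yield
\[
\psi^\star-\psi(\hat P)\ge\frac{\theta\zeta}B\int(G_p-g)\d u.
\]
To evaluate the integral, use \eqref{eq:area}. Its prefactor is $\kappa/(2(1+\kappa)^2)\ge1/11$. On the event $|M-M'|\le\varepsilon/\Lambda$,
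\[
\kappa\min(M,M')-\kappa^{-1}\max(M,M')\ge\frac{\kappa-\kappa^{-1}}\Lambda-|M-M'|\ge\frac\varepsilon\Lambda.
\]
By Lemma~\ref{l:ties}, that event has probability at least $\omega(\varepsilon)/(5\Lambda)$. Hence $\int(G_p-g)\d u\ge\varepsilon\omega(\varepsilon)/(55\Lambda^2)$, and
\[
\psi^\star-\psi(\hat P)\ge\frac{\zeta}{935B^2\Lambda^3}\,R(\varepsilon,\delta).
\]
Lemma~\ref{l:hidden} completes the proof. \qed

\subsection{Proof of Corollary~\ref{cor}}

If $\sqrt n\,R(\varepsilon_n,\delta_n)$ is bounded, use the limit in Theorem~\ref{t:rate}(ii). If it is unbounded, Theorem~\ref{t:rate}(i) shows that $\sqrt n(T_n-\psi(\hat P))$ is not tight for any valid $T_n$.

If $M$ has an atom, then $\omega(0)>0$ and $\omega(0)\varepsilon\delta\le R(\varepsilon,\delta)\le\varepsilon\delta$. This gives (i). For (ii), $R(\varepsilon,1)\asymp\varepsilon^{1+D}$. A bounded density gives $\omega(\varepsilon)=O(\varepsilon)$, and Lemma~\ref{l:ties} gives the reverse inequality.

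For (iii), let $M_0=q_{M_0}(V)$ be the odds ratio of the MSM with parameter $\Lambda_0$. Let $s_0,s_1,\dots$ be independent fair signs, independent of $V$, and put
\[
M=M_0+N,\qquad N=a\sum_{j\ge0}s_j\beta^j,\qquad\beta=2^{-1/D}\le\tfrac12.
\]
For small $a>0$, $M$ has mean one and lies in $[\Lambda^{-1},\Lambda]$, so $g=I_M\le g_\Lambda$. Lemma~\ref{l:rearr}(b) with $A=\{V\le u\}$ gives $g\ge g_{\Lambda_0}$. For small $a$ and $\varepsilon$, the event $|M-M'|\le\varepsilon$ forces $M_0=M_0'$. Thus $\omega(\varepsilon)\asymp\P(|N-N'|\le\varepsilon)$.

If $D=1$, then $N$ is uniform on $[-2a,2a]$ and we are done. If $D<1$, let $J$ be the first index at which the two sign sequences differ. Then
\[
2a\beta^J\,\frac{1-2\beta}{1-\beta}\le|N-N'|\le\frac{2a\beta^J}{1-\beta},\qquad\P(J\ge j)=2^{-j}=(\beta^j)^D,
\]
so $\P(|N-N'|\le\varepsilon)\asymp\varepsilon^D$. \qed

\subsection{Proof of Proposition~\ref{p:universal}}

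Let $X$ be uniform on $[0,1]$ and set the control outcomes to zero. For $s\in[0,1]$, define a law of $(Z,Y)$, independent of $X$, by
\[
e_s=s\mu_0+(1-s)(1-\mu_0),\qquad\P(Z=1,Y=1)=s\mu_0.
\]
The assumptions force $\mu_0<1/2$, so $e_s\in[\mu_0,1-\mu_0]$. This law is affine in $s$. Let $f(s)=\Psi(e_s,s\mu_0/e_s)$. Then $f(0)\ge0$, $f(1)=1$, and $f(1/2)=\Psi(1/2,\mu_0)$.

Put $N=\lceil1/(2\varepsilon)\rceil\le1/\varepsilon$ and $f_j=f(j/(2N))$. Summation by parts gives
\[
\beta\le f_0-2f_N+f_{2N}=\sum_{j=1}^{2N-1}\min\{j,2N-j\}\,(f_{j-1}-2f_j+f_{j+1}).
\]
The weights sum to $N^2$, so some $j$ has $f_{j-1}-2f_j+f_{j+1}\ge\beta\varepsilon^2$. Let $P$ be the law at $s=j/(2N)$, and split it with $\pi=1/2$ into its two neighbors on the grid. Their propensities differ from that of $P$ by at most $1/(2N)\le\varepsilon$, and $\psi^\star\ge\psi(P)+\beta\varepsilon^2/2$. Apply Lemma~\ref{l:hidden}. \qed

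\subsection{Proof of Theorem~\ref{t:wald}}

We verify the two hypotheses of Lemma~\ref{l:wald}, with $\Gap_k$ the gap in \eqref{eq:bias} for the fits of fold $k$. The first follows from Proposition~\ref{p:bias}, by part (iii) in the smooth case and part (ii) in the atomless case.

For the second, $\|\hat e-e\|_2=o_P(1)$ in both cases, using Lemma~\ref{l:ties} in the atomless case. Also
\[
\|\phi(\cdot;\hat e,\hat S)-\phi(\cdot;e,\hat S)\|_2\le\Lambda\zeta^{-2}\|\hat e-e\|_2.
\]
Let $\varphi(s)$ be the supremum of $\|\phi(\cdot;e,\tilde S)-\phi(\cdot;e,S)\|_2$ over all conditional survival functions $\tilde S$ whose gap is at most $s$. This function is bounded and nondecreasing. It remains to show that $\varphi(0+)=0$.

Take any sequence $\tilde S_j$ whose gaps tend to zero. Since $M$ has no atoms, $g$ is strictly concave. The supporting line at $\hat u$ gives
\[
\Delta(u,\hat u)\ge2g\Big(\frac{u+\hat u}2\Big)-g(u)-g(\hat u).
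\]
The right side is continuous and positive off the diagonal, so it is bounded away from zero on each set $\{|u-\hat u|\ge s\}$ with $s>0$. Because $1-e\ge\zeta$, it follows that $\tilde S_j\to S$ in measure under $\d P(x)\d t$.

The function $m$ is continuous at $S(t\mid x)$ for almost every $(x,t)$. In the smooth case this holds because $m$ is continuous. In the atomless case, $m$ has countably many discontinuities and $S(\cdot\mid x)$ takes each value at most once. Hence $m(\tilde S_j)\to m(S)$ in measure. All terms in \eqref{eq:score} are bounded, so the scores converge in $L^2(P)$. \qed

\subsection{Proof of Theorem~\ref{t:msm}}

Let $\varrho(x,q)=\E[q+\ell(Y-q)\mid X=x,Z=1]$. Writing it as
\[
\varrho(x,q)=\int_0^q\Big(1-\frac{1-S(t\mid x)}\Lambda\Big)\d t+\int_q^1\Lambda S(t\mid x)\d t
\]
shows that $\varrho(x,Q(x))=\rho(x)$ and
\begin{equation}\label{eq:varrho}
\varrho(x,q)-\rho(x)=(\Lambda-\Lambda^{-1})\int_{Q(x)}^q\big(1-S(t\mid x)-\tau\big)\d t\ge0.
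\end{equation}
By \eqref{eq:growth}, this difference lies between $\tfrac\gamma2(\Lambda-\Lambda^{-1})(q-Q(x))^2$ and $\Lambda|q-Q(x)|$.

Conditional on the training data, the score \eqref{eq:msmscore} has bias $\Gap+\Rem$, where now
\[
\Gap=\E\big[(1-e)(\varrho(X,\hat Q)-\rho)\big],\qquad\Rem=\E\big[(e/\hat e-1)(\varrho(X,\hat Q)-\hat\rho)\big].
\]
Thus $\Gap\ge c\|\hat Q-Q\|_2^2$ for a constant $c>0$. By Cauchy--Schwarz, \eqref{eq:link}, and the arithmetic--geometric mean inequality,
\begin{align*}
|\Rem|&\le\zeta^{-1}\|\hat e-e\|_2\big((\Lambda+C_1)\|\hat Q-Q\|_2+O_P(n^{-1/4})\big)\\
&\le\tfrac12\Gap+C\|\hat e-e\|_2^2+o_P(n^{-1/2})=\tfrac12\Gap+o_P(n^{-1/2}).
\end{align*}
The score is Lipschitz in the values of $(\hat e,\hat Q,\hat\rho)$. Its $L^2$ distance from the true score is therefore at most
\[
C\|\hat Q-Q\|_2+o_P(1)\le C'\min\{1,\sqrt{\Gap}\}+o_P(1).
\]
Lemma~\ref{l:wald} applies. \qed

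\subsection{Proof of Proposition~\ref{p:homo}}

Put $\kappa=\exp(\varepsilon)$, $p=1/(1+\kappa)$, and $a=\tfrac14\min\{1,\varepsilon/(\Lambda-1)\}$. Let $\xi$ be uniform on $[1/4,3/4]$. Let $S_+$ and $S_-$ be the survival functions of $\xi+(1-p)a$ and $\xi-pa$. Define $P$ by taking $X$ uniform, $e\equiv1/2$, $S=pS_++(1-p)S_-$, and control outcomes equal to zero.

The law $P$ and every $P_A$ are homoscedastic. Their treated outcome densities are at least $1/2$ on their supports, which are intervals. Hence
\[
|1-S(q\mid x)-\tau|\ge\min\{|q-Q(x)|/2,\,1-\tau\}\ge(1-\tau)|q-Q(x)|,
\]
so all of these laws belong to $\cP$.

Let $q_0$ and $\rho_0$ be the $\tau$-quantile and worst-case regression of $\xi$. The shifted variable $\xi+s$ has quantile $q_0+s$, worst-case regression $\rho_0+s$, and density at most $2$. By \eqref{eq:varrho}, its value of $\varrho$ at $q_0$ is at most $\rho_0+s+(\Lambda-\Lambda^{-1})s^2$. Averaging over the two shifts, and using $\rho\le\varrho(\cdot,q_0)$ under $P$, gives
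\[
\rho\le\rho_0+(\Lambda-\Lambda^{-1})\,p(1-p)\,a^2\le\rho_0+(\Lambda-1)a^2/2.
\]
On the other hand, $p\kappa=1-p$ and $(1-p)\kappa^{-1}=p$. The integral in \eqref{eq:star} therefore equals
\[
\rho_0+a\big((1-p)^2-p^2\big)=\rho_0+a\tanh(\varepsilon/2)\ge\rho_0+a\varepsilon/4.
\]
Since $e\hat w=1/2$ and $(\Lambda-1)a\le\varepsilon/4$,
\[
\psi^\star-\psi(P)\ge\frac12\Big(\frac{a\varepsilon}4-\frac{(\Lambda-1)a^2}2\Big)\ge\frac{a\varepsilon}{16}.
\]
Lemma~\ref{l:hidden} gives the result. \qed

\end{document}
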